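# When the Gauss-Seidel penalty method for multi-leader-follower games needs no upper level strict complementarity

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In a noncooperative game, a Nash equilibrium [12] is a tuple of strategies from which no single player gains by deviating. In a multi-leader-follower (multi-L/F) game, several leaders play such a game while anticipating the reply of a follower; see the survey [10]. Replacing the follower by its Karush-Kuhn-Tucker (KKT) conditions turns each leader's problem into a mathematical program with complementarity constraints (MPCC), and the game into an equilibrium problem with equilibrium constraints (EPEC).

Hori [6] and Hori and Fukushima [7] solve this EPEC by letting the leaders minimize, one after another, the squared Fischer-Burmeister (FB) penalty of Huang, Yang and Zhu [11]. Theorem 1 of [6] says that the limit of a convergent run is a strong (S-) stationary equilibrium. It assumes bounded penalized values, a strongly convex follower satisfying the linear independence constraint qualification (LICQ), and, for each leader, MPCC-LICQ and upper level strict complementarity (ULSC).

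Among other methods, smoothing the follower's response gives Nash equilibria for a special quadratic class [5]. More generally it gives Clarke stationary equilibria, which are Bouligand stationary under a further assumption [9]. A Nikaido-Isoda penalty is studied in [8]. For a single MPCC, ULSC is generic [16], and it can be avoided by an elastic mode [1] or by combinatorial steps [2, 13]. This genericity does not carry over to games. The leaders share constraints but not multipliers, so equilibria can form continua on which a failure of ULSC survives perturbation.

In this paper, we keep the other assumptions of [6, Theorem 1] and determine when ULSC can be deleted. The answer depends on the growth of the penalty parameters $\rho_k$. Below, "almost every" refers to linear and scalar quadratic perturbations of the leaders' costs.

- For games with a quadratic follower and a prescribed nondecreasing sequence $\rho_k\to\infty$, ULSC can be deleted for almost every perturbation of every game **if and only if $\sum_k1/\rho_k=\infty$** (Theorems 1 and 4). The method is unchanged, and no equilibrium of a penalized game has to be computed. Sufficiency extends to nonlinear followers when the errors of the iterates are square summable.
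- For general followers, suppose that $\rho_k$ is raised only after a sufficiently short step. Then, for almost every perturbation, the limit is even a strict local Nash equilibrium (Theorem 1).
- For a given game, ULSC can be replaced by a weaker, collective condition on the multipliers, under a growth condition with the sharp exponent $2/3$ (Theorem 2).
- With a modified smooth penalty, ULSC can be deleted for every game, and $\rho_k$ may grow arbitrarily fast (Theorem 3).

Several ideas are borrowed. The second-order test in Lemma 2 is a quantitative form of the one in [11]. The use of Sard's theorem follows [16, 18], and [17] proves generic local uniqueness of normalized equilibria under shared constraints. Selection among solutions by a nonsummable vanishing term is known in convex minimization [3]. Theorem 3 adapts the finite complementarity argument of [1] to moving rivals and unconstrained subproblems.

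## 2 Multi-L/F game and its EPEC form

Leader $\nu\in\{1,\dots,N\}$ chooses $x^\nu\in\Re^{n_\nu}$ to minimize $\theta^\nu(x,y)$ subject to $g^\nu(x^\nu)\le0$ and $h^\nu(x^\nu)=0$, where $x=(x^1,\dots,x^N)\in\Re^n$. The follower chooses $y\in\Re^m$ to minimize $\gamma(x,y)$ subject to $p$ constraints $u(x,y)\le0$. The functions $\theta^\nu,g^\nu,h^\nu$ are $C^2$, while $\gamma,u$ are $C^3$ and convex in $y$. We call the follower *quadratic* if $\gamma$ is quadratic and $u$ is affine in $(x,y)$.

With slacks $z$ and multipliers $\lambda$, put $v:=(y,z,\lambda)$ and
$$\psi(x,v):=\begin{bmatrix}\nabla_y\gamma(x,y)+\nabla_yu(x,y)\lambda\\ u(x,y)+z\end{bmatrix}.$$
Gradients are written as columns. For a quadratic follower, $\psi$ is affine. Leader $\nu$ faces the problem
$$\mathrm{PMPCC}^\nu(x^{-\nu}):\quad\min_{x^\nu,v}\ \theta^\nu(x,y)\quad\text{s.t.}\quad g^\nu\le0,\ \ h^\nu=0,\ \ \psi=0,\ \ 0\le z\perp\lambda\ge0 .$$

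At a point $w^*=(x^*,v^*)$ feasible for all leaders, let $A^\nu:=\{j\mid g_j^\nu(x^{\nu,*})=0\}$ and
$$I:=\{i\mid z_i^*=0<\lambda_i^*\},\quad J:=\{i\mid z_i^*=\lambda_i^*=0\},\quad K:=\{i\mid \lambda_i^*=0<z_i^*\}.$$
The *active functions* of leader $\nu$ are the components of $g^\nu_{A^\nu}$, $h^\nu$, $\psi$, $z_{I\cup J}$ and $\lambda_{J\cup K}$. MPCC-LICQ means that their gradients in $(x^\nu,v)$ are linearly independent. Let $T^\nu$ be the subspace orthogonal to these gradients.

With $L^\nu:=\theta^\nu+(\alpha^\nu)^\top g^\nu+(\beta^\nu)^\top h^\nu+(\eta^\nu)^\top\psi$, weak stationarity means
$$\nabla_{x^\nu}L^\nu=0,\qquad\nabla_vL^\nu=(0,\mu^\nu,\xi^\nu),\tag{1}$$
where $\alpha^\nu\ge0$ vanishes outside $A^\nu$, $\mu^\nu_K=0$ and $\xi^\nu_I=0$. The point is S-stationary if moreover $\mu^\nu_J\ge0$ and $\xi^\nu_J\ge0$. ULSC means $\mu_i^\nu\xi_i^\nu\ne0$ for all $i\in J$; see [15].

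**Definition 1** The point $w^*$ is an *S-stationary equilibrium* if, for every $\nu$, $(x^{\nu,*},v^*)$ is S-stationary for $\mathrm{PMPCC}^\nu(x^{-\nu,*})$. It is a *strict local L/F Nash equilibrium* if each $(x^{\nu,*},v^*)$ is a strict local minimizer of that problem.

## 3 Methods for multi-L/F games

We first analyze the method of [6] and then modify its penalty.

### 3.1 Gauss-Seidel penalty method

Let $\phi(a,b):=a+b-r$ with $r:=\sqrt{a^2+b^2}$, and let $\Phi:=\phi^2/2$. The FB-function $\phi$ is concave and positively homogeneous, and $\Phi$ is $C^1$ [4]. We have $|\phi|\ge(2-\sqrt2)|\min\{a,b\}|$ [19]. Away from the origin, $\nabla\phi\in[0,2]^2$ and $\|\nabla\phi\|\ge\sqrt2-1$. Both partial derivatives are positive where $\phi\ne0$.

Since $\delta^\top\nabla^2\phi\,\delta=-(b\delta_1-a\delta_2)^2/r^3$, Euler's identity gives
$$\delta^\top\nabla^2\phi\,\delta=-\frac{\phi^2\|\delta\|^2}{r^3\|\nabla\phi\|^2}\qquad\text{if }\nabla\phi^\top\delta=0.\tag{2}$$
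In particular, $\nabla^2\Phi=\nabla\phi\nabla\phi^\top+\phi\nabla^2\phi$ is positive definite where $\phi<0$. The penalty function is
$$\bar\theta^\nu_\rho:=\theta^\nu+\frac\rho2\left(\|[g^\nu]_+\|^2+\|h^\nu\|^2+\|\psi\|^2\right)+\rho\sum_{i=1}^p\Phi(z_i,\lambda_i).$$

**Algorithm I: Gauss-Seidel Penalty Method** ([6], without stopping tests)

1. Choose $x^0$ and $\rho_0>0$, and set $k:=0$.
2. For $\nu=1,\dots,N$ in turn, find a local minimizer $(x^{\nu,k+1},v^{\nu,k})$ of $\bar\theta^\nu_{\rho_k}$, with the rivals fixed at their latest strategies.
3. Choose $\rho_{k+1}\ge\rho_k$, increase $k$ by one, and return to Step 2.

We write
$$x^{[\nu],k}:=(x^{1,k+1},\dots,x^{\nu,k+1},x^{\nu+1,k},\dots,x^{N,k}),$$
and put $w^{\nu,k}:=(x^{[\nu],k},v^{\nu,k})$ and $\Delta_k:=\|x^{k+1}-x^k\|$.

**Assumption A** Along an infinite set $\mathcal N$ of iterations, $\rho_k\to\infty$ and $w^{\nu,k}\to(x^*,v^{\nu,*})$ for each $\nu$. Moreover:

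- (A1) The penalized objective values are bounded above along $\mathcal N$.
- (A2) $\gamma(x^*,\cdot)$ is strongly convex, and LICQ holds at the follower's solution for $x^*$.
- (A3) MPCC-LICQ holds at the limit for each leader.

For $\mathcal N=\mathbb N$, this follows from the assumptions of [6, Theorem 1] other than ULSC. Lemmas 1–4 are stated under Assumption A, with limits taken along $\mathcal N$.

Put $B:=\nabla_v\psi$, $H:=\nabla^2_{yy}(\gamma+\lambda^\top u)$ and $\mathrm{res}(x,v):=\|\psi\|+\|\min\{z,\lambda\}\|$. Let $\mathcal C$ denote the set of coordinates $(y,z_K,\lambda_I)$.

**Lemma 1**

(a) The limits are feasible and equal to one point $w^*=(x^*,v^*)$.

(b) Consider any point, such as $w^*$, at which $H\succ0$ and $\nabla_yu_i$ $(i\in I\cup J)$ are linearly independent. Let $e=(e_y,e_z,e_\lambda)$ satisfy $B^\top e=0$ and $e_{\lambda,K}=0$. If $e_z^\top e_\lambda=0$ or $e_y=0$, then $e=0$. In particular, the rows of $B$ indexed by $\mathcal C$ and $z_J$ form a nonsingular matrix.

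(c) There is a constant $C$ such that, for $(x,v)$ and $(x',v')$ near $w^*$,
$$\|v-v'\|\le C\left(\|x-x'\|+\mathrm{res}(x,v)+\mathrm{res}(x',v')\right).$$

*Proof.* (a) As in [6], (A1) forces the penalty terms to vanish in the limit. By (A2), the follower's KKT point is unique.

(b) The equation $B^\top e=0$ reads $He_y+\nabla_yu\,e_\lambda=0$ and $\nabla_yu^\top e_y+e_z=0$. Thus $e_y^\top He_y=e_z^\top e_\lambda$, so $e_y=0$ in either case. Then $e_z=0$, and linear independence gives $e_\lambda=0$. For the last claim, apply this to vectors supported on those $m+p$ coordinates.

(c) LICQ and $H\succ0$ imply strong regularity [14, Theorems 2.1 and 4.1]: for $(x,b)$ near $(x^*,0)$, the system $\psi(x,v)=b$, $0\le z\perp\lambda\ge0$ has exactly one solution near $v^*$, and it is Lipschitz in $(x,b)$. Subtracting $\min\{z,\lambda\}$ from both $z$ and $\lambda$ turns any nearby $v$ into such a solution, with $\|b\|=O(\mathrm{res}(x,v))$. ∎

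**Lemma 2** Fix $\nu$ and evaluate all functions at $w^{\nu,k}$.

(a) The estimates $\alpha^{\nu,k}:=\rho_k[g^\nu]_+$, $\beta^{\nu,k}:=\rho_kh^\nu$, $\eta^{\nu,k}:=\rho_k\psi$ and $(\mu_i^{\nu,k},\xi_i^{\nu,k}):=-\rho_k\nabla\Phi(z_i,\lambda_i)$ converge to multipliers of weak stationarity. Moreover, $\mathrm{res}(w^{\nu,k})=O(1/\rho_k)$.

(b) At $w^*$, the Hessian $\nabla^2L^\nu$ is positive semidefinite on $T^\nu$.

(c) If $i\in J$ and $\min\{\mu_i^\nu,\xi_i^\nu\}<0$, then $\liminf\rho_k^{2/3}\|(z_i^{\nu,k},\lambda_i^{\nu,k})\|>0$.

*Proof.* We suppress $\nu$ and put $\pi_i^k:=\rho_k\phi(z_i^k,\lambda_i^k)$.

(a) The estimates satisfy the equations (1) at $w^k$. For $i\in I$ we have $\nabla\phi\to(1,0)$, so $(\mu_i^k,\xi_i^k)=\mu_i^k(1,o(1))$. The case $i\in K$ is symmetric. Hence $-\nabla\theta$ is a combination of vectors that converge to the gradients of the active functions. By (A3), the coefficients converge. The lower bounds on $\|\nabla\phi\|$ and $|\phi|$ then show that $\pi_i^k$ and $\rho_k\mathrm{res}(w^k)$ are bounded.

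(b), (c) Take bounded directions $\delta^k$ in the $(x^\nu,v)$-space that are orthogonal at $w^k$ to the gradients of $g_A$, $h$, $\psi$ and $\phi(z_j,\lambda_j)$, $j\notin J$. Let $\delta_j^k$ be the $(z_j,\lambda_j)$-part. By (A3), the parts $\delta_j^k$ with $j\in J$ may be prescribed as arbitrary bounded sequences. Also, each vector of $T^\nu$ is a limit of such directions with these parts equal to zero.

Suppose that, for each $j\in J$, either $\delta_j^k=0$, or $\pi_j^k\neq0$ and $\nabla\phi^\top\delta_j^k=0$. Along $w^k+t\delta^k$, every penalized residual then changes by $O(t^2)$. Expand the penalty function to order $t^2$, using that $[\cdot]_+^2$ is $C^1$. Local minimality and (2) give
$$0\le(\delta^k)^\top\nabla^2L^k\delta^k-\sum_{j:\,\delta_j^k\ne0}\frac{(\pi_j^k)^3\|\delta_j^k\|^2}{\rho_k^2\,\|(z_j^k,\lambda_j^k)\|^3\,\|\nabla\phi(z_j^k,\lambda_j^k)\|^2},$$
where $L^k$ is formed with the estimates. The terms with $j\notin J$ tend to zero, which proves (b).

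In case (c), $\pi_i^k$ is eventually bounded below by a positive constant. Take a unit vector $\delta_i^k\perp\nabla\phi$, and $\delta_j^k=0$ for the other $j\in J$. The inequality then bounds $\rho_k^2\|(z_i^k,\lambda_i^k)\|^3$ away from zero. ∎

**Lemma 3** Let $p_i^{\nu,k}:=\rho_k(z_i^{\nu,k},\lambda_i^{\nu,k})$. Each pair $(\nu,i)$ has one of four types.

- *Type $+$:* $i\in J$, $\mu_i^\nu>0$ and $\xi_i^\nu>0$. Then $p_i^{\nu,k}$ converges to a point at which $\phi<0$ and $\nabla\Phi=-(\mu_i^\nu,\xi_i^\nu)$.
- *Type $z$:* $i\in I$, or $i\in J$ and $\mu_i^\nu\ne0=\xi_i^\nu$. Then $p_i^{\nu,k}\to(-\mu_i^\nu,+\infty)$.
- *Type $\lambda$:* $i\in K$, or $i\in J$ and $\mu_i^\nu=0\ne\xi_i^\nu$. Then $p_i^{\nu,k}\to(+\infty,-\xi_i^\nu)$.
- *Type $0$:* $i\in J$ and $\mu_i^\nu=\xi_i^\nu=0$.

*Proof.* Write $p_i^{\nu,k}=(a_k,b_k)$ and suppress $\nu,i$. By homogeneity, $\nabla\Phi(a_k,b_k)\to-(\mu,\xi)$. By Lemma 2(a), $\min\{a_k,b_k\}$ is bounded.

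On a subsequence with $b_k\to\infty$, we have $\phi(a_k,b_k)=a_k+o(1)$ and $\nabla\phi\to(1,0)$. Hence $\xi=0$ and $a_k\to-\mu$. The case $a_k\to\infty$ is symmetric. At a finite accumulation point, the components of $\nabla\Phi$ are both zero or both nonzero. These observations give the claims for types $z$ and $\lambda$.

If $\mu\xi\ne0$, the sequence is therefore bounded, and Lemma 2(c) forces $\mu,\xi>0$. So $\phi<0$ at every accumulation point. The convex function $[-\phi]_+^2/2$ equals $\Phi$ and has a positive definite Hessian near such a point. Its gradient thus takes the value $-(\mu,\xi)$ at that point only, and the sequence converges. ∎

Under ULSC only type $+$ occurs on $J$, which recovers [6, Theorem 1]. Without ULSC, we must exclude types $z$ and $\lambda$ on $J$. We do so by comparing the leaders with one another, under either of two conditions.

- **(S1)** $\mathcal N=\mathbb N$ and $\sum_k1/\rho_k=\infty$. In addition, the follower is quadratic or $\sum_k\|x^k-x^*\|^2<\infty$.
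- **(S2)** $\rho_k\Delta_k\to0$ along $\mathcal N$.

Condition (S2) can be enforced by doubling $\rho_k$ when $\Delta_k\le\rho_k^{-2}$ and keeping it otherwise. If $x^k$ converges, infinitely many doublings occur, and (S2) holds along them.

**Lemma 4** Under (S1) or (S2), there are sequences $q^{\nu,l}\in\Re^{m+2p}$ such that
$$B(w^*)^\top(q^{\nu,l}-q^{1,l})\to\eta^\nu-\eta^1\qquad(l\to\infty).$$
Whenever a coordinate of $\rho_kv^{\nu,k}$ has a finite or infinite limit, the same coordinate of $q^{\nu,l}$ has that limit. Under (S2), one may take the sequences $\rho_kv^{\nu,k}$ themselves.

*Proof.* Lemmas 1(c) and 2(a) give
$$\|w^{\nu,k}-w^{\nu',k}\|=O(\Delta_k+1/\rho_k).\tag{3}$$
Let $D_k:=\max_\nu\|w^{\nu,k}-w^*\|$. With derivatives taken at $w^*$,
$$\begin{aligned}\eta^{\nu,k}-\eta^{1,k}={}&B^\top\rho_k(v^{\nu,k}-v^{1,k})+\rho_k\nabla_x\psi^\top(x^{[\nu],k}-x^{[1],k})\\&+O\big(D_k(1+\rho_k\Delta_k)\big).\end{aligned}\tag{4}$$
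This settles case (S2).

Under (S1), average (4) over $k\le l$ with weights $1/\rho_k$, and let $q^{\nu,l}$ be the corresponding average of $\rho_kv^{\nu,k}$. The total weight diverges, so averaging preserves finite and infinite limits.

Each block of $x^{[\nu],k}-x^{[1],k}$ is either zero for all $k$ or equal to $x^{j,k+1}-x^{j,k}$ for all $k$. The sum over $k$ therefore telescopes and stays bounded. Hence the average of the second term on the right of (4) tends to zero.

The error term is absent for a quadratic follower. Otherwise, Lemma 1(c) gives $D_k=O(\|x^k-x^*\|+\|x^{k+1}-x^*\|+1/\rho_k)$. Thus $\sum_{k\le l}D_k\Delta_k=O(1)+o(\sum_{k\le l}1/\rho_k)$, and the averaged error also tends to zero. ∎

For $\zeta=(c,d,\tau)\in\Re^n\times\Re^{Nm}\times\Re^N$, let $G(\zeta)$ be the game in which the leaders' costs are
$$\theta^\nu_\zeta:=\theta^\nu+(c^\nu)^\top x^\nu+(d^\nu)^\top y+\frac{\tau_\nu}2\|x^\nu\|^2.$$

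**Theorem 1** There is a set of Lebesgue measure zero, depending only on the unperturbed game, such that the following holds for every $\zeta$ outside it. Consider any run of Algorithm I on $G(\zeta)$ that satisfies Assumption A.

(a) Under (S1) or (S2), the limit is an S-stationary equilibrium.

(b) Under (S2), the limit satisfies ULSC and is a strict local L/F Nash equilibrium.

*Proof.* **Step 1: finitely many square systems.** A *pattern* consists of sets $I,J,K,A^1,\dots,A^N$ and a type for each $(\nu,i)$, with type $z$ on $I$ and type $\lambda$ on $K$. There are finitely many patterns. For a given one, put
$$R^\nu(q):=\sum_iR_i^\nu(q_{z,i},q_{\lambda,i}),$$
where $R_i^\nu(a,b)$ equals $\Phi(a,b)$, $a^2/2$, $b^2/2$ or $0$ for type $+$, $z$, $\lambda$ or $0$, respectively.

Let $E$ be the matrix whose columns are the unit vectors of the coordinates $z_J$ in $\Re^{m+2p}$. Take as unknowns $(x,v)$, $t\in\Re^{|J|}$ and $(q^\nu,\alpha^\nu_{A^\nu},\beta^\nu)_{\nu=1}^N$. With $B=B(x,v)$ and the abbreviation $\eta^\nu=B^\top(q^\nu+Et)$, consider the system
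$$\text{all active functions of all leaders vanish at }(x,v),\tag{5a}$$
$$\nabla_v\theta_\zeta^\nu+B\eta^\nu+\nabla R^\nu(q^\nu)=0\quad\text{for all }\nu,\tag{5b}$$
$$\nabla_{x^\nu}\theta_\zeta^\nu+\nabla g^\nu_{A^\nu}\alpha^\nu_{A^\nu}+\nabla h^\nu\beta^\nu+\nabla_{x^\nu}\psi\,\eta^\nu=0\quad\text{for all }\nu.\tag{5c}$$
In (5a), the $m+2p+|J|$ shared functions are listed once. The system is $C^1$ and has as many equations as unknowns. We restrict it to the open set where each leader's active gradients are independent, the hypotheses of Lemma 1(b) hold, and $\phi(q^\nu_{z,i},q^\nu_{\lambda,i})<0$ for all pairs of type $+$.

We claim that its Jacobian with respect to the unknowns and $\zeta$ has full row rank. By the block triangular structure, three checks suffice.

- The derivative of (5c) in $c$ is the identity.
- Suppose that $e$ annihilates the derivative of leader $\nu$'s equation (5b) in $(q^\nu,d^\nu)$. Then $e_y=0$ and $(BB^\top+\nabla^2R^\nu)e=0$. Both matrices are positive semidefinite, so $B^\top e=0$ and $\nabla^2R^\nu e=0$. The latter gives $e_{\lambda,K}=0$, and Lemma 1(b) gives $e=0$.
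- Take a vanishing combination of the gradients in (5a). Its $(x^1,v)$-components show that the coefficients of leader 1's active functions, including the shared ones, vanish. The remaining coefficients then vanish leader by leader.

The solutions of (5), together with $\zeta$, thus form a $C^1$ manifold $\mathcal M$ whose dimension is that of $\zeta$. By Sard's theorem, the critical values of a $C^1$ map between manifolds of equal dimension form a null set. We discard the critical values of the projection from $\mathcal M$ to $\zeta$, for every pattern. For the remaining $\zeta$, all solutions of (5) are isolated.

**Step 2: proof of (a).** Take the pattern given by Lemma 3 and the sequences of Lemma 4. In this step, $B=B(w^*)$ and $\eta^\nu$ is the limiting multiplier. By Lemma 1(b), we can write
$$\eta^1-B^\top q^{1,l}=B^\top(\hat q^l+Et^l)$$
with $\hat q^l$ supported on $\mathcal C$. Replace each $q^{\nu,l}$ by $q^{\nu,l}+\hat q^l$. Then
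$$B^\top(q^{\nu,l}+Et^l)\to\eta^\nu\quad\text{for all }\nu.\tag{6}$$

Call a coordinate *free* for $\nu$ if $R^\nu$ does not depend on it. All coordinates in $\mathcal C$ are free. By Lemma 3, the nonfree coordinates of $q^{\nu,l}$ converge to values at which $\nabla R^\nu=-(0,\mu^\nu,\xi^\nu)$. For vectors $f^\nu$ supported on the free coordinates, define the linear map
$$\Gamma(t,f^1,\dots,f^N):=\big(B^\top(f^\nu+Et)\big)_{\nu=1}^N .$$

By (6), the values of $\Gamma$ at $t^l$ and the free parts of $q^{\nu,l}$ converge. The range of $\Gamma$ is closed, so the limit is attained. In view of (1), this gives a solution of (5) with the point $w^*$ and its multipliers.

Adding any element of $\ker\Gamma$ gives another solution. Since solutions are isolated, $\Gamma$ is injective. Consequently $t^l$ and all $q^{\nu,l}$ converge, and their limits solve (5).

If some $i\in J$ had type $z$ or $\lambda$ for some leader, a coordinate of $q^{\nu,l}$ outside $\mathcal C$ would tend to $+\infty$. Hence only types $+$ and $0$ occur on $J$, which proves (a).

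**Step 3: strict complementarity under (S2).** Now $q^{\nu,l}$ agrees with $\rho_kv^{\nu,k}$ outside $\mathcal C$. If $(\nu,i)$ has type $0$, then $p_i^{\nu,k}$ converges by Step 2. At its limit $\nabla\Phi=0$, so $\phi=0$ and one component vanishes. Suppose it is the second; the other case is treated in the same way.

Relabel this pair as type $\lambda$. The solution from Step 2 solves (5) for the new pattern, and it satisfies the additional equation $q^\nu_{\lambda,i}=0$.

The enlarged system still has a Jacobian of full row rank. To see this, let $(e,\kappa)$ annihilate the derivatives in $(q^\nu,t,d^\nu)$ of leader $\nu$'s equation (5b) and of the additional equation. Let $\ell$ be the unit vector of $\lambda_i$, and put $f:=\nabla^2R^\nu e+\kappa\ell$. Then
$$e_y=0,\qquad BB^\top e=-f,\qquad E^\top BB^\top e=0 .$$
Since $f$ vanishes on $\mathcal C$, the vector $B(B^\top e)$ vanishes on $\mathcal C$ and on $z_J$. Lemma 1(b) gives $B^\top e=0$, so $f=0$ and $e_{\lambda,K}=f_{\lambda,K}=0$. Lemma 1(b) now gives $e=0$, and then $\kappa=0$. The other equations are handled as in Step 1.

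The enlarged system therefore defines a manifold of dimension $\dim\zeta-1$, whose projection to $\zeta$ is a null set. The same holds for an additional equation $\alpha_j^\nu=0$ with $j\in A^\nu$, because $\alpha^\nu$ occurs only in (5c). After discarding these finitely many null sets, we have $\mu_J^\nu>0$, $\xi_J^\nu>0$ and $\alpha^\nu_{A^\nu}>0$ for all $\nu$.

**Step 4: second-order sufficiency under (S2).** System (5) depends on $(c,\tau)$ only through the vectors $c^\nu+\tau_\nu x^\nu$. Hence $\mathcal M$ is diffeomorphic to $\mathcal M_0\times\Re^N$, where $\mathcal M_0$ is the solution manifold for $\tau=0$.

Over a fixed point of $\mathcal M_0$, the Hessian form of $L^\nu$ on $T^\nu$ is $Q(\delta)+\tau_\nu\|\delta_{x^\nu}\|^2$, with $Q$ independent of $\tau$. By Lemma 1(b), $\|\delta_{x^\nu}\|^2$ is positive definite on $T^\nu$. So the form is singular for only finitely many $\tau_\nu$.

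By Fubini's theorem, the closed subset of $\mathcal M$ on which one of these forms is singular is null. Its image under the $C^1$ projection to $\zeta$ is also null, and we discard it. Lemma 2(b) now shows that each Hessian is positive definite on $T^\nu$.

Relax the complementarity constraints to $z_I=0$, $\lambda_K=0$, $z_J\ge0$ and $\lambda_J\ge0$. By Step 3, the critical cone of this nonlinear program is $T^\nu$. The standard second-order sufficient condition thus holds. Near $w^*$, the relaxed feasible set contains that of $\mathrm{PMPCC}^\nu(x^{-\nu,*})$, which proves (b). ∎

For a given game, the next result replaces ULSC by a condition that the leaders need only satisfy together.

**Theorem 2** Let Assumption A hold. Suppose that for each $i\in J$ there are leaders $\nu'$ and $\nu''$ with $\mu_i^{\nu'}\ne0$ and $\xi_i^{\nu''}\ne0$. Then the limit is an S-stationary equilibrium in each of the following cases.

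(a) $\liminf\rho_k^{2/3}\Delta_k=0$ along $\mathcal N$.

(b) $\mathcal N=\mathbb N$, the follower is quadratic, no pair has type $0$, and $\sum_k\rho_k^{-2/3}=\infty$.

*Proof.* Suppose that $\mu_i^\nu<0$ for some $i\in J$; the case $\xi_i^\nu<0$ is symmetric. By Lemma 3, $(\nu,i)$ has type $z$, and $\lambda_i^{\nu'',k}=O(1/\rho_k)$. Lemma 2(c) then gives a constant $C>0$ with
$$\lambda_i^{\nu,k}-\lambda_i^{\nu'',k}\ge C^{-1}\rho_k^{-2/3}\quad\text{for large }k.\tag{7}$$
In case (a), this contradicts (3).

In case (b), take the arithmetic mean of each leader's iterates over $k_0\le k<k_0+l$, with $k_0$ large and fixed. For each leader and index, one fixed member of the complementarity pair is $O(1/\rho_k)$, and the other is at least $-O(1/\rho_k)$. Since $\psi$ is affine, the means have residual $O(l^{-1}\sum\rho_k^{-1})$. By telescoping, their $x$-parts differ by $O(1/l)$.

Lemma 1(c) and (7) now yield $\sum\rho_k^{-2/3}=O(1+\sum\rho_k^{-1})$, with sums over the same range. This is impossible as $l\to\infty$. ∎

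### 3.2 Modified Gauss-Seidel method

Section 4 shows that Algorithm I can fail on the exceptional games of Theorem 1. To cover all games, we use the bilinear term of the elastic mode [1]:
$$\hat\theta^\nu_{\rho,\sigma}:=\theta^\nu+\sigma z^\top\lambda+\frac\rho2\left(\|[g^\nu]_+\|^2+\|h^\nu\|^2+\|\psi\|^2+\|[-z]_+\|^2+\|[-\lambda]_+\|^2\right).$$
The subproblems remain differentiable and unconstrained.

**Algorithm II: Modified Gauss-Seidel Method**

1. Choose $x^0$, $\sigma_0>0$ and $\rho_0\ge\sigma_0^3$, and set $k:=0$.
2. Carry out Step 2 of Algorithm I with $\hat\theta^\nu_{\rho_k,\sigma_k}$.
3. If $z_i^{\nu,k}>0$ and $\lambda_i^{\nu,k}>0$ for some $\nu$ and $i$, set $\sigma_{k+1}:=2\sigma_k$. Otherwise, set $\sigma_{k+1}:=\sigma_k$.
4. Choose $\rho_{k+1}\ge\max\{\rho_k,\sigma_{k+1}^3\}$, increase $k$ by one, and return to Step 2.

**Theorem 3** If a run of Algorithm II satisfies Assumption A with $\mathcal N=\mathbb N$, then $\sigma_k$ is eventually constant and the limit is an S-stationary equilibrium.

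*Proof.* We have $\sigma_k^2/\rho_k\to0$, so (A1) forces all squared terms to vanish in the limit. If $\sigma_k\to\infty$, then (A1) also gives $z^\top\lambda\le0$ in the limit. Otherwise, $\min\{z_i^{\nu,k},\lambda_i^{\nu,k}\}\le0$ for large $k$. In both cases the limits are feasible, and they coincide by (A2).

Suppress $\nu$. The equations (1) hold at $w^k$, with $\alpha^k,\beta^k,\eta^k$ as in Lemma 2 and
$$\mu_i^k=\rho_k[-z_i^k]_+-\sigma_k\lambda_i^k,\qquad\xi_i^k=\rho_k[-\lambda_i^k]_+-\sigma_kz_i^k .$$
Let $i\in K$ and let $k$ be large. If $\lambda_i^k>0$, then $|\mu_i^k|=|\xi_i^k|\lambda_i^k/z_i^k$. If $\lambda_i^k\le0$, then $|\mu_i^k|=\sigma_k(\xi_i^k+\sigma_kz_i^k)/\rho_k$. Thus $\mu_i^k=o(1+|\xi_i^k|)$, and the symmetric estimate holds for $i\in I$. By (A3), all estimates are bounded and converge to multipliers of weak stationarity.

Suppose that $\sigma_k\to\infty$. Then some fixed leader and index $i$ have $z_i^k>0$ and $\lambda_i^k>0$ for infinitely many $k$. For these $k$, the numbers $\sigma_kz_i^k=-\xi_i^k$ and $\sigma_k\lambda_i^k=-\mu_i^k$ are bounded, so $i\in J$.

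By (A3), there are bounded directions $\delta^k$ with $(z_i,\lambda_i)$-part $(1,-1)$ that are orthogonal at $w^k$ to the gradients of all other active functions. They change only positive components of $z$ and $\lambda$, and $(\delta_z^k)^\top\delta_\lambda^k=-1$. The expansion used in Lemma 2 gives
$$0\le(\delta^k)^\top\nabla^2L^k\delta^k-2\sigma_k,$$
which is impossible for large $k$.

Hence $\sigma_k$ is eventually constant. For $i\in J$, we obtain $\mu_i^k\ge-\sigma_k\lambda_i^k\to0$ and $\xi_i^k\ge-\sigma_kz_i^k\to0$. ∎

## 4 Examples

The examples are built from a follower who minimizes $y^2/2-sy$ subject to $-y\le0$, where $s$ is a sum of leaders' variables. Its response is $[s]_+$, and $\psi=(y-s-\lambda,\ z-y)$. Put $P(s,v):=\|\psi\|^2/2+\Phi(z,\lambda)$.

**Lemma 5**

(a) Let $\omega_0\in\{1/9,\,1/2,\,8/9\}$. For $(\omega,e,\tau/\rho)$ near $(\omega_0,1,0)$, the function $-\omega s+\tau s^2/2+ey+\rho P$ has a local minimizer $(s,v)=O(1/\rho)$ with $s=t/\rho$. Here $t$ is smooth in $(\omega,e,\tau/\rho)$ and $\partial t/\partial\omega>0$. At the three base points, $t=-7/4$, $0$ and $7/4$, respectively.

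(b) Let $\rho$ be large, let $\kappa$ be near $1$, and put $\varepsilon:=\rho^{-2/3}$. Consider the function $\kappa(s-\bar s)^2/2+ey+\rho P$.

- If $e$ is near $-1/2$ and $\bar s\le-\varepsilon$, it has a local minimizer with $|s-\bar s|\le\varepsilon/2$.
- If $e$ is near $4$ and $\bar s\le\varepsilon/2$, it has a local minimizer with $s\le-2\varepsilon$ and $|s-\bar s|\le6\varepsilon$.

In both cases $P=O(\rho^{-2})$, and all thresholds are independent of $\bar s$.

*Proof.* (a) Multiplying the variables and the function by $\rho$ gives $-\omega s+(\tau/\rho)s^2/2+ey+P$. For $\tau=0$, stationarity means
$$\psi=(-\omega,\,e-\omega),\qquad\nabla\Phi(z,\lambda)=-(e-\omega,\,\omega),$$
and then $s=z-\lambda+2\omega-e$. At the base points, solutions are $(z,\lambda)=\frac5{36}(-3,4)$, a negative multiple of $(1,1)$, and $\frac5{36}(4,-3)$.

In the coordinates $(\psi,z,\lambda)$, the Hessian is block diagonal, with an identity block and the block $\nabla^2\Phi\succ0$. The implicit function theorem therefore applies. The derivative $\partial t/\partial\omega$ is a diagonal entry of the inverse Hessian in $(s,v)$, so it is positive.

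(b) We have $z-\lambda=s+\psi_1+\psi_2$, and $\phi$ increases at rate at least $2-\sqrt2$ in the direction $(1,1)$. So $(s,v)\mapsto(s,W)$, with $W:=(\psi_1,\ \psi_2-e/\rho,\ \phi+e/\rho)$, is a homeomorphism of $\Re^4$. With $r=\|(z,\lambda)\|$ we have $y=\phi-\psi_2+r-\lambda$. Thus the function equals
$$\frac\kappa2(s-\bar s)^2-\frac{e^2}\rho+\frac\rho2\|W\|^2+e(r-\lambda).$$

Write $s=\varepsilon S$ and $\bar s=\varepsilon\bar S$. Uniformly for $S\le-1/2$ and $\|W\|\le\rho^{-13/12}$, we have $\rho z=-e+o(1)$, $\lambda=|s|(1+o(1))$ and $r-\lambda=z^2/(r+\lambda)$. After dropping the constant and dividing by $\varepsilon^2$, the function becomes
$$f(S)+\tfrac12\rho^{7/3}\|W\|^2+o(1),\qquad f(S):=\frac\kappa2(S-\bar S)^2+\frac{e^3}{2|S|}.$$

On $\|W\|=\rho^{-13/12}$, the middle term equals $\rho^{1/6}/2$. It therefore suffices to find $S_0\le-1$ with $f(S_0\pm1/2)\ge f(S_0)+1/20$. The minimum over $|S-S_0|\le1/2$ and $\|W\|\le\rho^{-13/12}$ is then attained in the interior.

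In the first case, take $S_0=\bar S$. The increments are at least $\kappa/8-|e|^3/2$, which is near $1/16$.

In the second case, $f$ is strongly convex on $S<0$ with modulus $\kappa$, and $f'(-5/2)>0$. Its minimizer satisfies $S_0<-5/2$ and $0<\bar S-S_0=e^3/(2\kappa S_0^2)<11/2$. The increments are at least $\kappa/8$. ∎

We first show that Theorem 1 covers runs with $J\ne\emptyset$ on an open set of games.

**Example 1** Let $s=x_1+x_2$ and $\theta^\nu=y-x_\nu/2+x_\nu^2/2$ for $\nu=1,2$. The S-stationary equilibria form the segment $x_1=-x_2\in[-1/2,1/2]$, and ULSC fails at its ends. Near the origin, Lemma 5(a) gives a run with
$$x_2^{k+1}=x_2^k+\big(F(x_2^k)+O(1/\rho_k)\big)/\rho_k,$$
where $F(a):=t(\frac12-a,1,0)-t(\frac12+a,1,0)$. We have $F(0)=0$ and $F'(0)<0$. Hence, if $\rho_0$ is large, $\rho_k\to\infty$ and $\sum1/\rho_k=\infty$, the run converges to the origin from every nearby start. A small $\zeta$ only moves the simple zero of $F$. Assumption A and (S1) hold for all these runs.

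The next result is the converse of Theorem 1(a) for prescribed penalty parameters.

**Theorem 4** Let $\{\rho_k\}$ be any positive nondecreasing sequence with $\sum_k1/\rho_k<\infty$. There is a game with two leaders, quadratic costs and a quadratic follower that has the following property. For every $\zeta$ near $0$, some run of Algorithm I on $G(\zeta)$ satisfies Assumption A with $\mathcal N=\mathbb N$ and converges to a point that is not an S-stationary equilibrium.

*Proof.* Leader $\nu$ chooses $(a_\nu,b_\nu)\in\Re^2$. The follower minimizes $\|y\|^2/2-(a_1+a_2)y_1-(b_1+b_2)y_2$ over $y\ge0$. Let
$$\theta^1=y_1-\tfrac19a_1+\tfrac12(b_1-a_2)^2-\tfrac12y_2,\qquad\theta^2=y_1-\tfrac89a_2+\tfrac12b_2^2+4y_2 .$$
Dividing the leaders' costs and $\zeta$ by a large constant has the same effect as multiplying all $\rho_k$ by it. We may thus assume that $\rho_0$ is large and $\sum1/\rho_k\le1/8$. Each penalized problem splits into an $a$-part and a $b$-part.

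*The $a$-parts.* For small $\zeta$ and $|a_2^k|\le3/2$, Lemma 5(a) provides local minimizers with
$$a_1^{k+1}+a_2^k=t_1^k/\rho_k,\qquad a_1^{k+1}+a_2^{k+1}=t_2^k/\rho_k .$$
Here $t_1^k$ and $t_2^k$ are near $-7/4$ and $7/4$, and they depend continuously on $a_2^k$. Thus
$$3/\rho_k\le a_2^{k+1}-a_2^k\le4/\rho_k .$$
For $a_2^0\in[-1,1]$, the sequence $a_2^k$ increases by at most $1/2$ in total. It converges uniformly in $a_2^0$, so its limit is continuous in $a_2^0$.

Apart from constants and the terms in $y_2$, the perturbed $b$-parts of the costs are
$$\frac{1+\tau_1}2\big(b_1-\bar b_1(a_2)\big)^2\quad\text{and}\quad\frac{1+\tau_2}2(b_2-\bar b_2)^2,$$
where $\bar b_1(a):=(a-c^1_2)/(1+\tau_1)$ and $\bar b_2:=-c_2^2/(1+\tau_2)$. Let $a^*$ solve $\bar b_1(a^*)+\bar b_2=0$. It is near zero, so by the intermediate value theorem we can choose $a_2^0$ such that $a_2^k\uparrow a^*$.

*The $b$-parts.* Put $\varepsilon_k:=\rho_k^{-2/3}$. We maintain the inequality
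$$\bar b_1(a_2^k)+b_2^k\le-\varepsilon_k,\tag{8}$$
choosing $b_2^0$ so that it holds for $k=0$. Given (8), the first case of Lemma 5(b) provides a local minimizer for leader 1 with
$$|b_1^{k+1}-\bar b_1(a_2^k)|\le\varepsilon_k/2 .$$
Since $a_2^k\le a^*$, we have $b_1^{k+1}+\bar b_2\le\varepsilon_k/2$. The second case then provides a local minimizer for leader 2 with
$$b_1^{k+1}+b_2^{k+1}\le-2\varepsilon_k,\qquad|b_2^{k+1}-\bar b_2|\le6\varepsilon_k .$$
It follows that $\bar b_1(a_2^{k+1})+b_2^{k+1}\le-\frac32\varepsilon_k+O(1/\rho_k)\le-\varepsilon_{k+1}$. This is (8) for $k+1$.

*The limit.* The run converges to $a_2=-a_1=a^*$, $b_2=-b_1=\bar b_2$ and $v=0$. The penalty terms tend to zero, so (A1) holds, and (A2) is clear. For each leader, the eight affine active functions determine all eight variables, so (A3) holds.

If leader 1 increases $b_1$ by $\delta>0$, its cost changes by $(1+\tau_1)\delta^2/2-(\frac12-d_2^1)\delta$. This feasible first-order descent rules out S-stationarity. ∎

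If the $a$-parts are deleted and $a_2$ is replaced by $0$, the induction (8) works at $\zeta=0$ for every nondecreasing $\rho_k\to\infty$ with $\rho_0$ large. Hence the exceptional set in Theorem 1 cannot be taken to be empty.

Finally, we show that the exponent $2/3$ in Theorem 2 cannot be lowered.

**Example 2** Let $\rho_k=\rho_0(k+1)^\chi$ with $\chi>3/2$, and choose an odd $j\ge3$ with $j/(j-1)\le2\chi/3$. Take $s=x_1+x_2$ and
$$\theta^1=y-x_1/9,\qquad\theta^2=\tfrac12\big(s-(x_1)^j\big)^2-y/2 .$$
By Lemma 5(a), leader 1 can play $x_1^{k+1}=-U_k$, where $U_k:=x_2^k+7/(4\rho_k)$. As long as $U_k^j\ge2\rho_k^{-2/3}$, Lemma 5(b) gives a reply of leader 2 with
$$U_k-2U_k^j\le U_{k+1}\le U_k-U_k^j/2 .$$
For small $U_0>0$, the left inequality yields $U_{k+1}^{1-j}\le U_k^{1-j}+4(j-1)$, and hence $U_k^j\ge U_0^j(k+1)^{-j/(j-1)}$. For large $\rho_0$, the requirement $U_k^j\ge2\rho_k^{-2/3}$ therefore persists. The right inequality gives $U_k^j=O(k^{-j/(j-1)})$, so the run converges to the origin with $\Delta_k=O(k^{-j/(j-1)})$.

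Assumption A holds, and the two leaders have $(\mu,\xi)=(8/9,1/9)$ and $(-1/2,0)$. The multiplier conditions of Theorem 2 are thus satisfied, but the limit is not S-stationary. For any positive exponent below $2/3$, taking $\chi$ near $3/2$ makes this run satisfy both (a) and (b) of Theorem 2 with that exponent.

## 5 Conclusion

We examined the role of ULSC in the Gauss-Seidel penalty method under the remaining assumptions of [6]. For quadratic followers and prescribed nondecreasing parameters, divergence of $\sum1/\rho_k$ is exactly what makes ULSC unnecessary for almost every perturbation of the leaders' costs. With an adaptive rule, the limit is a strict local Nash equilibrium for almost every perturbation, also for nonlinear followers. A bilinear penalty gives S-stationarity without exceptional games.

All of these results assume a convergent sequence or subsequence, a regular follower and MPCC-LICQ. We do not know whether square summability can be dropped from (S1) for nonlinear followers, or whether (S1) alone yields a local Nash equilibrium.
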